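\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\St{\mathcal S}
\def\A{\mathcal A}
\def\F{\mathcal F}
\def\T{\mathcal T}
\def\N{\mathcal N}
\def\E{\mathbb E}
\def\Iopt{\mathcal I_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Ratio Test for Policy Improvement under Noisy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement Learning (RL) agents have to improve their policies using value estimates that contain errors.
\citet{topi} designed a greedification operator for this situation and proved that, in finite-horizon problems with vanishing Gaussian noise, it drives Generalized Policy Iteration to optimality almost surely.
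Their proof relies on the strong law of large numbers for martingales and on a separate convergence theorem for a class of greedification operators.
We give a self-contained proof, about a page long, which needs neither.
We compute the expected factor by which one update multiplies the odds of a suboptimal action, observe that its limit is below one, and apply an elementary ratio test.
A short addition to the argument shows that the variances only need to be bounded.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many RL algorithms alternate between estimating the values of actions and shifting probability towards the actions that look best.
\emph{Generalized Policy Iteration} \citep[GPI,][]{sutton,viac} is the standard abstraction of this loop, and its second step is called \emph{greedification}.
Because the estimates are noisy, a greedification rule must decide how far to trust each of them.
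\citet{topi} derive a rule, $\Iopt$, which reweights the policy exponentially and takes a smaller step on actions whose advantage is less certain.

The basic question about such a rule is whether repeating it leads to an optimal policy.
The main guarantee for $\Iopt$, Theorem~4 of \citet{topi}, says that it does, almost surely.
Their proof, the only one we know of, has two layers.
The first splits the logarithm of a probability ratio into drift and noise, and averages the two with Ces\`aro's lemma and the martingale strong law.
This verifies a condition called \emph{Limit-Sufficient Greedification}.
The second layer passes from this condition to convergence through the proof of Theorem~3 of \citet{viac}.

In this work we prove the same theorem directly, using two observations.
First, it is easier not to take logarithms.
One update multiplies the odds between two actions by the exponential of a Gaussian variable.
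The mean of this factor is explicit and accounts for drift and noise together, so there is nothing to average over iterations.
Second, if the critic is followed one Bellman backup at a time, its convergence takes one line, whatever the number of backups per iteration.
Beyond the rules for expectations, the proof uses two facts from probability: the formula for the Gaussian moment generating function, and that a random variable with finite mean is finite almost surely.

\section{Preliminaries}
\label{sec:prelim}
We consider a Markov Decision Process with finite state and action sets $\St$ and $\A$, mean rewards $r(s,a)$, discount $\gamma\in(0,1]$ and finite horizon $H$.
As in \citet{viac}, the time step is part of the state.
Thus $\St$ is a disjoint union of layers $\St_1,\dots,\St_H$, and from $s\in\St_h$ the process moves to $s'\in\St_{h+1}$ with probability $P(s'|s,a)$, or else terminates with no further reward.
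Here $\St_{H+1}=\emptyset$.

For a policy $\pi$ and a function $q:\St\times\A\to\mathbb R$, we write $\pi(s)$ and $q(s)$ for the corresponding vectors in $\mathbb R^{\A}$, and $e_a$ for the unit vector of action $a$.
The Bellman backup is
\begin{align*}
    \T^\pi q(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\ip{\pi(s')}{q(s')}.
\end{align*}
The value of $\pi$ is $V^\pi$.
The optimal values satisfy $Q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^*(s')$ and $V^*(s)=\max_aQ^*(s,a)$.
The \emph{gap} of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and the action is \emph{suboptimal} if its gap is positive.

\begin{definition}[GPI driven by $\Iopt$; \citealp{topi}]
\label{def:gpi}
Fix $\beta>0$, $\tau^2>0$, an integer $k\ge1$, an arbitrary initial critic $Q_{-1}$ and a policy $\pi_0$ with full support.
For $i=0,1,\dots$ let
\begin{align}
    Q_i=(\T^{\pi_i})^kQ_{i-1},
    \qquad
    \pi_{i+1}(a|s)\propto\pi_i(a|s)\exp\Big(w_i(s,a)\,\ip{e_a-\pi_i(s)}{Q_i(s)+\epsilon_i(s)}\Big),
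    \label{eq:update}
\end{align}
where
\begin{align}
    w_i(s,a)=\frac{\tau^2}{\beta\,\big(\tau^2+u_i(s,a)\big)},
    \qquad
    u_i(s,a)=\sum_{x\in\A}\big(e_a(x)-\pi_i(x|s)\big)^2\sigma_i^2(s,x).
    \label{eq:weights}
\end{align}
The history $\F_i$ contains $Q_i$, $\pi_i$, the variances $\sigma_i^2\ge0$ and everything from earlier iterations.
Given $\F_i$, the errors $\epsilon_i(s,a)$ are independent with laws $\N(0,\sigma_i^2(s,a))$.
\end{definition}

The inner product in Equation~\ref{eq:update} is the estimated advantage of $a$, and $u_i(s,a)$ is its conditional variance.
As in \citet[Appendix~A.6.2]{topi}, the noise perturbs the input of the policy update and is not stored in the critic.
Exact evaluation is included, since $Q_i=Q^{\pi_i}$ when $k\ge H$.
The original algorithm halts once its Bellman and greediness residuals are at most $\delta$.
The theorem concerns the limit $\delta\to0$, so we study the unstopped sequence.

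\section{A Direct Path to Convergence}
\label{sec:path}
We first state the test on which the argument rests, and then apply it to the process of Definition~\ref{def:gpi}.

\subsection{A Ratio Test for Random Sequences}
A sequence of positive numbers tends to zero if the ratios of consecutive terms have a limit below one.
For a random sequence, it is enough to check this for the \emph{expected} ratios:

\begin{lemma}[Ratio Test]
\label{lem:ratio}
Let $X_0,X_1,\dots$ be positive random variables adapted to a filtration $(\F_i)$, and let $\rho_i=\E[X_{i+1}/X_i\mid\F_i]$.
If, almost surely, every $\rho_i$ is finite and $\limsup_i\rho_i<1$, then $X_i\to0$ almost surely.
\end{lemma}
\noindent\textbf{Intuition:}
The quotient of $X_n$ by its forecast $X_0\rho_0\cdots\rho_{n-1}$ has mean one, so it cannot grow fast enough to offset the geometric decay of the forecast.
The proof is in Appendix~\ref{app:ratio}.

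\subsection{Convergence under Approximate Evaluation}
The following is Theorem~4 of \citet{topi}, together with the convergence of the critic, which they obtain in their proof.
The variances may depend on the history and may vanish arbitrarily slowly, and optimal actions need not be unique.

\begin{theorem}[Convergence]
\label{thm:main}
In Definition~\ref{def:gpi}, suppose that $\sigma_i^2(s,a)\to0$ almost surely for all $s$ and $a$.
Then, almost surely,
\begin{align*}
    Q_i\to Q^*,
    \qquad
    V^{\pi_i}\to V^*,
    \qquad
    \sum_{a:\,\Delta(s,a)>0}\pi_i(a|s)\to0
    \quad\text{for every }s\in\St.
\end{align*}
\end{theorem}
\noindent\textbf{Intuition:}
Once the later layers have converged, the critic at $s$ tends to $Q^*(s)$.
The expected factor multiplying the odds of $a$ against an optimal action then tends to $e^{-\Delta(s,a)/\beta}$, and Lemma~\ref{lem:ratio} eliminates every action with a positive gap.
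Appendix~\ref{app:main} contains the whole proof.

\medskip
The same calculation allows the hypothesis on the variances to be weakened:

\begin{theorem}[Persistent Noise]
\label{thm:bounded}
The conclusions of Theorem~\ref{thm:main} hold whenever there is a constant $C>0$ such that, almost surely, $\max_{s,a}\sigma_i^2(s,a)\le C$ for all large $i$.
\end{theorem}
\noindent\textbf{Intuition:}
The step sizes of different actions may now stay different.
This does no harm when a negative advantage is compared with a positive one, which we arrange by eliminating the worst actions first.
Applying the test to a small power of the odds then makes the variance negligible.
See Appendix~\ref{app:bounded}; Theorem~\ref{thm:main} does not depend on this extension.

\medskip
\noindent\textbf{Remark.}
Some probabilistic argument is needed even for Theorem~\ref{thm:main}, because vanishing variances do not force the errors to vanish.
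For example, independent centered Gaussian errors with variances $1/\log(i+2)$ exceed $1$ infinitely often, almost surely.
The realized ratios $X_{i+1}/X_i$ may therefore fail the ordinary ratio test, although their conditional means pass it.

\section{Connections to Prior Work}
\label{sec:related}
We keep two ideas from the existing proof: comparing each suboptimal action with an optimal one \citep{topi}, and working backwards from the last time step \citep{viac}.
Table~\ref{tab:compare} lists what is replaced.
The longer route has uses beyond the theorem in question.
The strong-law argument needs only two moments of the noise, whereas ours uses the Gaussian hypothesis through an exponential moment.
Likewise, the theorem of \citet{viac} covers many operators at once.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
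\smallskip
\begin{tabular}{p{0.15\linewidth}p{0.46\linewidth}p{0.29\linewidth}}
\toprule
\textbf{Task} & \textbf{\citet{topi}} & \textbf{This paper}\\
\midrule
One update
& Drift and martingale decomposition, limit of the drift, uniform second-moment bound
& One Gaussian expectation (Equation~\ref{eq:rho})\\
\addlinespace
Many updates
& Ces\`aro's lemma and the martingale strong law \citep[Theorem~2.18]{hall}, which rests on martingale convergence and Kronecker's lemma
& Lemma~\ref{lem:ratio}, proved from a first moment\\
\addlinespace
Critic and values
& Limit-Sufficient Greedification and Theorem~3 of \citet{viac}, proved there for $k=1$ and then extended to $k\ge1$
& Equations~\ref{eq:critic} and~\ref{eq:value}, for all $k$ at once\\
\bottomrule
\end{tabular}
\end{table}

The analysis of log-odds by the martingale strong law also appears in the study of exponential weights in games \citep{cohen}.
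Lemma~\ref{lem:ratio} is folklore, and we claim only its use here.
Bounding a nonnegative process through its mean goes back to \citet{ville}, and the first-moment argument for subexponential growth is familiar from log-optimal investment \citep{algoet}.
For exact evaluation and a step size shared by all actions, \citet{barua} prove finite-time bounds in finite-horizon problems.
Their analysis uses the monotone improvement of the values, which fails under noise.

The phenomenon in Theorem~\ref{thm:bounded} also has precedents when the step size does not depend on the action.
Exponential policy updates are known to average out evaluation errors \citep{azar,vieillard}, and continuous-time exponential learning eliminates iteratively dominated strategies at any noise level \citep{mm}.
The passage to a small power is the usual device behind Chernoff bounds.

\section{Conclusions and Future Work}
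\label{sec:conclusions}
We reduced the convergence of GPI driven by $\Iopt$ to a single limit: the expected factor multiplying the odds of an action with gap $\Delta$ tends to $e^{-\Delta/\beta}$.
This gives the theorem of \citet{topi} in full, with no law of large numbers and no imported convergence theorem, and it extends to noise of bounded variance.
The induction requires a finite horizon.
We have not treated discounted problems with cycles, for which a comparably short argument would be of interest.

\appendix

\section{Proofs}

\subsection{The ratio test}
\label{app:ratio}
\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Let $M_n=X_n/(X_0\rho_0\cdots\rho_{n-1})>0$.
Then $M_0=1$ and $\E[M_{n+1}\mid\F_n]=M_n$, so $\E M_n=1$ for all $n$.
Hence $\sum_{n\ge1}M_n/n^2$ has finite mean and is finite almost surely.
Its terms are then eventually at most $1$, which says that $X_n\le n^2X_0\,\rho_0\cdots\rho_{n-1}$.
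The right side tends to $0$ because $\limsup_i\rho_i<1$.
\end{proof}

\subsection{Convergence}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the Bellman backups one by one: put $q_0=Q_{-1}$ and $q_{j+1}=\T^{\pi_{\lfloor j/k\rfloor}}q_j$, so that $Q_i=q_{k(i+1)}$.
We show by backward induction over the layers that every state $s$ satisfies, almost surely,
\begin{align}
    q_j(s)\to Q^*(s),
    \qquad
    \pi_i(a|s)\to0\ \text{ for all suboptimal }a,
    \qquad
    V^{\pi_i}(s)\to V^*(s).
    \label{eq:claim}
\end{align}
Fix $s\in\St_h$ and assume these limits at the finitely many states $s'\in\St_{h+1}$.
For $h=H$ there is nothing to assume, and the sums over $s'$ below are empty.

\medskip
\noindent\textbf{The critic.}
At each $s'\in\St_{h+1}$ the critic tends to $Q^*(s')$ and the policy concentrates on its maximizers, so their inner product tends to $V^*(s')$.
Therefore, for every $a$,
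\begin{align}
    q_{j+1}(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\ip{\pi_{\lfloor j/k\rfloor}(s')}{q_j(s')}
    \;\longrightarrow\;Q^*(s,a).
    \label{eq:critic}
\end{align}

\noindent\textbf{The policy.}
Take a suboptimal action $a$ and an optimal action $b$ at $s$, and let $X_i=\pi_i(a|s)/\pi_i(b|s)$.
This is positive and finite, because the update preserves full support.
By Equation~\ref{eq:update},
\begin{align}
    \frac{X_{i+1}}{X_i}=\exp\ip{c_i}{Q_i(s)+\epsilon_i(s)},
    \qquad
    c_i=w_i(s,a)\big(e_a-\pi_i(s)\big)-w_i(s,b)\big(e_b-\pi_i(s)\big).
    \label{eq:odds}
\end{align}
The vector $c_i$ is $\F_i$-measurable.
Since the variances vanish, both weights tend to $1/\beta$ by Equation~\ref{eq:weights}, and since $\pi_i(s)$ is bounded, $c_i\to(e_a-e_b)/\beta$.
The identity $\E e^Z=e^{v/2}$ for $Z\sim\N(0,v)$ and Equation~\ref{eq:critic} now give
\begin{align}
    \E\Big[\frac{X_{i+1}}{X_i}\,\Big|\,\F_i\Big]
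    =\exp\Big(\ip{c_i}{Q_i(s)}+\frac12\sum_{x\in\A}c_i(x)^2\sigma_i^2(s,x)\Big)
    \;\longrightarrow\;e^{-\Delta(s,a)/\beta}<1.
    \label{eq:rho}
\end{align}
By Lemma~\ref{lem:ratio}, $\pi_i(a|s)\le X_i\to0$ almost surely.

\medskip
\noindent\textbf{The value.}
Subtracting the Bellman equations for $V^*$ and $V^{\pi_i}$ gives
\begin{align}
    V^*(s)-V^{\pi_i}(s)
    =\sum_{a}\pi_i(a|s)\Big(\Delta(s,a)+\gamma\sum_{s'}P(s'|s,a)\big(V^*(s')-V^{\pi_i}(s')\big)\Big).
    \label{eq:value}
\end{align}
This tends to $0$ by the previous step and the induction hypothesis.
All three limits in Equation~\ref{eq:claim} thus hold at $s$, which completes the induction.
As $\St$ and $\A$ are finite, the theorem follows.
\end{proof}

\subsection{Persistent noise}
\label{app:bounded}
\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Only the policy step of Appendix~\ref{app:main} used the variances, so we redo that step, knowing that $Q_i(s)\to Q^*(s)$.
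Treat the suboptimal actions $a$ in order of increasing $Q^*(s,a)$.
We may then assume that $\pi_i(x|s)\to0$ almost surely whenever $Q^*(s,x)<Q^*(s,a)$.
Let $b$, $X_i$ and $c_i$ be as before, and set
\begin{align*}
    A_i(x)=\ip{e_x-\pi_i(s)}{Q_i(s)},
    \qquad
    m_i=\ip{c_i}{Q_i(s)},
    \qquad
    v_i=\sum_xc_i(x)^2\sigma_i^2(s,x).
\end{align*}
Every limit point of $\ip{\pi_i(s)}{Q_i(s)}$ lies in $[Q^*(s,a),Q^*(s,b)]$.
Hence $\limsup_iA_i(a)\le0\le\liminf_iA_i(b)$.

We have $\|e_x-\pi_i(s)\|_2^2\le2$ for every $x$.
For large $i$ it follows that $u_i(s,x)\le2C$, so the weights lie between $\underline w=\tau^2/(\beta(\tau^2+2C))$ and $1/\beta$, and $v_i\le C\|c_i\|_2^2\le8C/\beta^2$.
Since $A_i(a)-A_i(b)\to-\Delta(s,a)$,
\begin{align*}
    m_i&=\underline w\,\big(A_i(a)-A_i(b)\big)+\big(w_i(s,a)-\underline w\big)A_i(a)-\big(w_i(s,b)-\underline w\big)A_i(b)\\
    &\le-\underline w\,\Delta(s,a)+o(1).
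\end{align*}
Choose the constant $\theta=\underline w\,\Delta(s,a)\beta^2/(8C)>0$.
Raising the ratio in Equation~\ref{eq:odds} to the power $\theta$ and taking its expectation gives, almost surely,
\begin{align*}
    \limsup_i\,\E\big[X_{i+1}^\theta/X_i^\theta\,\big|\,\F_i\big]
    =\limsup_i\,\exp\big(\theta m_i+\tfrac12\theta^2v_i\big)
    \le\exp\big(-\tfrac12\theta\,\underline w\,\Delta(s,a)\big)<1.
\end{align*}
Lemma~\ref{lem:ratio} applied to $X_i^\theta$ yields $\pi_i(a|s)\le X_i\to0$ almost surely.
\end{proof}

\end{document}
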